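# Phantom Clusters: The Separation Threshold for Weakly Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a data set agrees with a mixture of $k$ spherical Gaussians in $\mathbb{R}^n$, $n\gg\log k$, on every set of some concept class, up to a small constant fraction of the weight of one cluster. We show that for the best class of VC dimension $V$, the separation needed to determine the centers is $\min\{n^{1/4},\sqrt{nk/V}\}$, up to a logarithmic factor. For balls and $k\ge n^{0.51}$ the threshold is $\Theta((n\log k)^{1/4})$, and a two-round algorithm attains it.

## 1 Introduction

Dasgupta and Schulman (2000) proved that two rounds of EM learn a mixture of $k$ spherical Gaussians whose centers are about $(n\log k)^{1/4}$ standard deviations apart. This requirement has since been lowered many times. Vempala and Wang (2004) reduced it to roughly $\min(n,k)^{1/4}$. Hopkins and Li (2018), Kothari, Steinhardt and Steurer (2018), and Diakonikolas, Kane and Stewart (2018) reached $k^{\gamma}$ for every fixed $\gamma>0$. The last of these algorithms tolerates a fraction of outliers proportional to the smallest mixing weight. Liu and Li (2022) reached $(\log k)^{1/2+\gamma}$, close to the $\sqrt{\log k}$ threshold for polynomial sample complexity found by Regev and Vijayaraghavan (2017). The exponent $1/4$ is now usually regarded as a limitation of methods that compare distances.

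These guarantees treat the data, apart from any outliers, as i.i.d. draws from the mixture. Dasgupta and Schulman doubted that real data behave this way, and they closed their paper by proposing a *weak Gaussian assumption*: every ball holds the right fraction of the data, up to an error $\epsilon$. They asked whether their guarantee extends to this setting. They also remarked that another class of low VC dimension could replace balls.

We ask what that choice of class can buy. Is there a simple class of tests under which the improvements listed above survive?

When $\epsilon$ is a small constant times the weight of a cluster, there is not. Fix any class of VC dimension at most $\sqrt n\,k^{0.99}$. We construct two mixtures, both with separation of order $(n\log k)^{1/4}$, that the class cannot tell apart, although one of the clusters has been moved to an arbitrary new location. So the original separation is optimal up to a constant factor, logarithm included, regardless of running time. This persists for $\epsilon$ polynomially smaller than a cluster's weight.

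Larger classes do help. With VC dimension $V$ the threshold is $\min\{n^{1/4},\sqrt{nk/V}\}$, up to a logarithmic factor. To reach polylogarithmic separation in high dimension, the class must have nearly as many degrees of freedom as the entire mixture.

We also answer the question of Dasgupta and Schulman, with a variant of their algorithm. At their separation, under the weak assumption for balls, two rounds locate the $i^{th}$ center to within $O\big(\frac{\epsilon}{w_i}\sqrt{\log(w_i/\epsilon)}\big)$ standard deviations, where $w_i$ is its weight.

Several of our ingredients have a history. Estimation through a class of test sets goes back to Yatracos (1985) and Donoho and Liu (1988). Zhu, Jiao and Steinhardt (2020) show that for the center of a single symmetric distribution, closeness on halfspaces serves as well as closeness in total variation. Our results show that mixtures behave very differently.

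The closest precedent for our lower bound is the observation of Arora et al. (2017) that a discriminator of low capacity cannot distinguish a distribution from a sample larger than that capacity. We need samples much *smaller* than the capacity, and we get them by exploiting Gaussian smoothing. We combine this with polynomial extrapolation and with the classical fact that a shift in a random direction is undetectable below length $n^{1/4}$ (Ingster and Suslina, 2003). The upper bounds use the complex plank theorem of Ball (2001) and the stability theory of robust mean estimation. Other borrowings are credited where they occur.

## 2 Weakly Gaussian data

A mixture $P=\sum_{i=1}^k w_iN(\mu_i,\sigma^2I_n)$ is *$\Delta$-separated* if $\|\mu_i-\mu_j\|\ge\Delta\sigma$ for all $i\ne j$. (The separation parameter of Dasgupta and Schulman is $\Delta/\sqrt n$.) It is *balanced* if $\sigma=1$ and all weights lie in $[\frac1{2k},\frac2k]$. For a class $\mathcal C$ of Borel sets, write
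$$\|P-Q\|_{\mathcal C}=\sup_{A\in\mathcal C}|P(A)-Q(A)|.$$
We assume the usual measurability conditions under which VC classes obey the uniform law of large numbers. The class $\mathcal B$ of closed balls has VC dimension $n+1$.

Let $S$ be a multiset of $m$ points, with empirical distribution $P_S$. It satisfies the *weak assumption* for $P$, with class $\mathcal C$ and tolerance $\epsilon$, if $\|P_S-P\|_{\mathcal C}\le\epsilon$. Nothing is assumed about how $S$ was generated.

Fix $n,k,\epsilon$. Call a separation $\Delta$ *ambiguous* for $\mathcal C$ if some data set satisfies the weak assumption for two balanced $\Delta$-separated mixtures of $k$ Gaussians, and some center of the first is at distance at least $\Delta/3$ from every center of the second. Define
$$\Delta^*(\mathcal C)=\sup\{\Delta:\Delta\text{ is ambiguous for }\mathcal C\},\qquad \Delta^*(V)=\inf\{\Delta^*(\mathcal C):\mathrm{VC}(\mathcal C)\le V\}.$$
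Above $\Delta^*(\mathcal C)$, any two such explanations of the data have the same clusters, in the sense that their centers can be matched to within $\Delta/3$. Below it, no procedure can guarantee to find all the centers with error less than $\Delta/6$.

The letters $C,c$ denote positive absolute constants which may change from line to line. We will use one large deviation bound repeatedly. Let $1\le L\le n$ and $\Lambda=8\sqrt{nL}$. If $X\sim N(\mu,I_n)$ and $\|y-\mu\|=D$, then
$$\mathbf P\Big(\big|\,\|X-y\|^2-n-D^2\big|>\tfrac12D^2+\Lambda\Big)\le3e^{-L}.\tag{1}$$
To see this, write $\|X-y\|^2=\|X-\mu\|^2+2DZ+D^2$ with $Z$ standard normal. The first term is within $4\sqrt{nL}$ of $n$ except with probability $2e^{-L}$ (Laurent and Massart, 2000). Except with probability $e^{-L}$, we have $|2DZ|\le2D\sqrt{2L}\le\frac12D^2+4L$.

## 3 The threshold and a two-round algorithm

### 3.1 The main ideas

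Here is an informal account of how a cluster can be hidden. Surround a cluster at the origin with $K$ others, whose centers are drawn from $N(0,aI_n)$ with $a\approx\Delta^2/n$. All these clusters are well separated. To a simple test, however, the average of the $K$ outer clusters looks like its expectation $N(0,(1+a)I_n)$. If $\Delta\ll n^{1/4}$, this expectation is close in total variation to the central cluster. We can therefore delete the central cluster and share its weight among the others. Using several layers of outer clusters, with shares of alternating sign, gains the factor $(\log k)^{1/4}$.

Above the threshold an algorithm faces two difficulties. First, a random seed may misjudge any given point with probability about $\epsilon/w_i$, and the points outside its cluster outnumber those inside by a factor of about $1/w_i$. We therefore replace each seed by a small committee that votes, a device familiar from community detection (Balcan et al., 2013).

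Second, the M step must be robust, and the usual guarantees for outliers do not apply directly. The weak assumption allows a *different* set of bad points in every direction. We will show that deleting one small set nevertheless repairs the first two moments in all directions at once.

### 3.2 The algorithm

The input is $S$, $k$, $\epsilon$, a lower bound $w$ on the weights, and a failure probability $p$. The variance is unknown. Put $L=\ln(3/\epsilon)$ and $\Lambda=8\sqrt{nL}$.

For a score $d:S\to[0,\infty)$, let $r(d)$ be the least $r$ such that at least $wm/2$ points have $d(x)\le r$. An *update* with score $d$ consists of two steps.

**E step** Let $W=\{x\in S:d(x)\le(1+50\Lambda/n)\,r(d)\}$.

**M step** Return the weight $|W|/m$ and the center $\mathrm{RobustMean}(W,\beta)$, where $\beta=C_2\epsilon m/|W|$. This standard subroutine and the constant $C_2$ are specified in Section 6.

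Let $t$ be the least odd integer that is at least $4\ln(2/\epsilon)/\ln(w/\epsilon)$, and let $l=\lceil2(2/w)^t\ln(k/p)\rceil$.

**Initialization** Draw $l$ committees, each consisting of $t$ independent uniform points of $S$.

**First round** For each committee $y_1,\dots,y_t$, run an update with $d(x)=\mathrm{median}_s\|x-y_s\|^2$.

**Pruning** For each resulting center $y$, let $r_y=r(\|\cdot-y\|^2)$. Discard $y$ if $r_y>(1+4\Lambda/n)\min_{y'}r_{y'}$. Select $k$ of the survivors by farthest-first traversal (Hochbaum and Shmoys, 1985).

**Second round** For each selected $y$, run an update with $d(x)=\|x-y\|^2$. Output the resulting weights and centers.

### 3.3 The main results

**Theorem 1** *Let $k\ge C$, $n\ge C\ln k$, $\epsilon\le c/k$ and $n+1\le V\le nk$.*

*(a) $\Delta^*(\mathcal B)\le C\min\{(n\ln k)^{1/4},\sqrt{k\ln k}\}$.*

*(b) For each $\delta\in(0,\frac12)$ there are $c_\delta,k_\delta>0$ such that if $k\ge k_\delta$ and $\epsilon\ge V^{1/2}n^{-1/4}k^{-3/2+\delta}$, then*
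$$\Delta^*(V)\ge c_\delta(n\ln k)^{1/4}.$$

*(c) With $\Delta_0=\min\{n^{1/4},\sqrt{nk/V}\}$,*
$$c\,(\epsilon k)\,\Delta_0\le\Delta^*(V)\le C\Delta_0\ln k.$$

**Theorem 2** *Let $P$ be a $\Delta$-separated mixture with weights at least $w$, and suppose $\|P_S-P\|_{\mathcal B}\le\epsilon\le cw$. Assume $n\ge C\ln(1/\epsilon)$ and $\Delta\ge C(n\ln(1/\epsilon))^{1/4}$. With probability at least $1-p$, the output of the algorithm satisfies, after relabeling,*
$$|\hat w_i-w_i|\le C\epsilon,\qquad\|\hat\mu_i-\mu_i\|\le C\sigma\frac{\epsilon}{w_i}\sqrt{\ln\frac{w_i}{\epsilon}}\qquad\text{for all }i.$$
*The running time is $\mathrm{poly}(n,m,l)$.*

If $\epsilon\le w^{1+\delta}$ for a fixed $\delta>0$, then $t$ is bounded and the running time is polynomial. For all $\epsilon\le cw$ it is polynomial in $n,m$ and at most quasi-polynomial in $1/w$. For example, take balanced mixtures with $k\ge n^2$ and $\epsilon=k^{-5/4}$. The algorithm then runs in polynomial time, and by Theorem 1(b) its separation is optimal up to a constant factor.

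The precision is optimal up to the square root of a logarithm, because moving $\mu_i$ by $\sigma\epsilon/w_i$ changes no probability by more than $\epsilon/2$.

Sections 4 and 5 prove Theorem 1. Sections 6 to 8 prove Theorem 2.

## 4 Hiding a cluster

Write $G_a=N(0,(1+a)I_n)$. We first imitate $G_0$ by a signed combination of wider Gaussians.

**Lemma 3** *Let $1\le H\le n/2$ be an integer, let $a>0$, and put $a_h=a(1+h/H)$ for $h=1,\dots,H$. There are reals $c_h$ with $\sum c_h=1$ and $\sum|c_h|\le8^H$ such that for every Borel set $A$,*
$$\Big|G_0(A)-\sum_hc_hG_{a_h}(A)\Big|\le\big(4a\sqrt{n/H}\big)^H.$$

*Proof.* Take the Lagrange weights for extrapolating from the nodes $a_h$ to zero, namely $c_h=\prod_{j\ne h}\frac{H+j}{j-h}$. They sum to one, and
$$|c_h|=\binom{2H}{H}\binom{H-1}{h-1}\frac{H}{H+h},$$
so $\sum|c_h|\le8^H$. For $f(s)=G_s(A)$, the extrapolation error is at most $(2a)^H\sup_{s\ge0}|f^{(H)}(s)|/H!$.

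Let $\phi_s$ be the density of $N(0,sI_n)$. For small $x,y$, a Gaussian integral gives
$$\int\frac{\phi_{s+x}\,\phi_{s+y}}{\phi_s}=(1-xy/s^2)^{-n/2}.$$
Differentiate $H$ times in each of $x$ and $y$ at zero. For $s\ge1$ this yields
$$\int\frac{(\partial_s^H\phi_s)^2}{\phi_s}=H!\,s^{-2H}\prod_{j=0}^{H-1}\Big(\frac n2+j\Big)\le H!\,n^H.$$
By Cauchy–Schwarz, $|f^{(H)}|\le\sqrt{H!\,n^H}$. The lemma follows from $H!\ge(H/e)^H$ and $2\sqrt e<4$. ∎

Next we replace each wide Gaussian by a finite mixture. The usual VC bound for $K$ random centers is $\sqrt{V/K}$. Smoothing improves it by the factor $\sqrt a$, and this is the source of the term $\sqrt{nk/V}$ in Theorem 1.

**Lemma 4** *Let $\mathrm{VC}(\mathcal C)\le V$, with $V\ge1$. Draw $b_1,\dots,b_K$ independently from $N(0,aI_n)$ and put $\hat G=\frac1K\sum_iN(b_i,I_n)$. Then*
$$\mathbf E\|\hat G-G_a\|_{\mathcal C}\le C\sqrt{aV/K}.$$

*Proof.* Both measures have densities, so we may assume that $\mathcal C$ is countable. Let $F_A(b)=N(b,I_n)(A)$. Then $\mathbf EF_A(b_i)=G_a(A)$, and $\nabla F_A(b)=\mathbf E[g\,1_A(b+g)]$ for $g\sim N(0,I_n)$. Applying Cauchy–Schwarz along each unit direction gives
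$$\|\nabla F_A(b)-\nabla F_{A'}(b)\|^2\le N(b,I_n)(A\triangle A').\tag{2}$$

We now use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $b_i'$ be independent copies of the $b_i$. For each $\theta$, the point $b_i\sin\theta+b_i'\cos\theta$ and its derivative in $\theta$ have the same joint law as $(b_i,b_i')$. Jensen's inequality, followed by integration over $0\le\theta\le\pi/2$, gives
$$K\,\mathbf E\|\hat G-G_a\|_{\mathcal C}\le\mathbf E\sup_A\Big|\sum_i\big(F_A(b_i)-F_A(b_i')\big)\Big|\le\frac\pi2\,\mathbf E\sup_A\Big|\sum_i\langle\nabla F_A(b_i),b_i'\rangle\Big|.$$

Condition on the $b_i$. The last sum is then a centered Gaussian process indexed by $A$, which vanishes at $A=\emptyset$. By (2), its increments have variance at most $aK\,\hat G(A\triangle A')$. In the metric $\hat G(A\triangle A')^{1/2}$, the class $\mathcal C\cup\{\emptyset\}$ has $r$-nets of size $(2/r)^{CV}$ for $0<r<1$. Dudley's entropy integral therefore bounds the expected supremum by $C\sqrt{aKV}$. (For these two facts see Vershynin, 2018, Chapter 8.) ∎

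**Proposition 5** *Let $k\ge C$ and $n\ge C\ln k$, and let $H$ be an integer with $1\le H\le\frac15\ln k$. Let $\mathrm{VC}(\mathcal C)\le V$, and let $o_1,o_2$ be any points with $\|o_1-o_2\|\ge\Delta>0$. There are balanced $\Delta$-separated mixtures $P,P'$ of $k$ Gaussians, with the same centers except that $P$ has $o_1$ where $P'$ has $o_2$, such that*
$$\|P-P'\|_{\mathcal C}\le\frac2k\left[\Big(\frac{8\Delta^2}{\sqrt{nH}}\Big)^H+C\,9^H\Delta\sqrt{\frac V{nk}}\right].$$

*Proof.* Put $a=2\Delta^2/n$ and $K=\lfloor(k-1)/(2H)\rfloor$. Since $8^H\le k^{0.42}$ and $k$ is large, $K\ge\max\{2\cdot8^H,k/(4H)\}$.

For $j=1,2$ and $h=1,\dots,H$, draw $K$ independent points from $N(o_j,a_hI_n)$. Let $\hat G_{j,h}$ be the uniform mixture of unit Gaussians centered at them. Define signed measures of total mass zero by
$$R_j=N(o_j,I_n)-\sum_hc_h\hat G_{j,h}.$$
Apply Lemmas 3 and 4 to translates of $\mathcal C$. By Markov's inequality, with probability at least $1/2$ both measures satisfy
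$$\|R_j\|_{\mathcal C}\le\big(4a\sqrt{n/H}\big)^H+C\,8^H\sqrt{aV/K}.$$
This is at most the bracketed expression in the statement, because $8^H\sqrt H\le C\,9^H$.

The difference between a random point and any other point, including $o_1$ and $o_2$, is a spherical Gaussian with variance at least $a$ in each coordinate. Its length is below $\Delta$ with probability at most $\mathbf P(\chi^2_n\le n/2)\le e^{-n/16}$. There are at most $k^2$ pairs. Hence some outcome satisfies the bounds on $R_1,R_2$ and has all distances at least $\Delta$. Fix such an outcome, and add distant points until there are $k-1$ points besides $o_1,o_2$.

Let $P$ give weight $1/k$ to each of these points and to $o_1$, and set
$$P'=P+\tfrac1k(R_2-R_1).$$
In $P'$ the component at $o_1$ has vanished and the component at $o_2$ has weight $1/k$. Every other weight is $1/k$ or $(1\pm c_h/K)/k$. As $|c_h|\le K/2$, the measure $P'$ is a balanced mixture. ∎

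*Proof of the lower bounds in Theorem 1.* It suffices to make $\|P-P'\|_{\mathcal C}\le\epsilon$. A large enough sample from $(P+P')/2$ then satisfies the weak assumption for both mixtures with positive probability, so $\Delta$ is ambiguous.

For (c), take $H=1$. The discrepancy is at most $\frac Ck\big(\Delta^2/\sqrt n+\Delta\sqrt{V/(nk)}\big)$, which is at most $\epsilon$ when $\Delta=c(\epsilon k)\Delta_0$.

For (b), take $H=\lfloor\frac\delta5\ln k\rfloor$, which is at least $\frac\delta{10}\ln k$ for large $k$. Define $\Delta$ by $8\Delta^2=e^{-10/\delta}\sqrt{nH}$, so that $\Delta\ge c_\delta(n\ln k)^{1/4}$. The first term in the brackets is at most $1/k$, and $9^H\le k^{\delta/2}$. The discrepancy is thus at most
$$2k^{-2}+C(\ln k)^{1/4}\,V^{1/2}n^{-1/4}k^{-3/2+\delta/2}.$$
Since $V>n$, this is at most $\epsilon$ for $k\ge k_\delta$. ∎

## 5 Detecting a missing cluster

Balls control more statistics than one might expect. Let $\mathcal G$ be the vector space of functions $x\mapsto\alpha\|x\|^2+\langle b,x\rangle+\alpha'$. A nontrivial sublevel set of such a function is a closed ball, a closed halfspace, or the complement of an open ball. Open balls and open halfspaces are increasing unions of closed balls. Hence two distributions $P,Q$ differ by at most $\|P-Q\|_{\mathcal B}$ on every such sublevel set.

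**Lemma 6** *For each smooth compactly supported $f:\mathbb R^2\to\mathbb R$ there is a constant $C_f$ such that for all $g_1,g_2\in\mathcal G$ and all distributions $P,Q$,*
$$\Big|\int f(g_1,g_2)\,d(P-Q)\Big|\le C_f\|P-Q\|_{\mathcal B}.$$

*Proof.* Fourier inversion in polar coordinates gives the Radon inversion formula
$$f(z)=\int_0^\pi h_\theta(z_1\cos\theta+z_2\sin\theta)\,d\theta,\qquad h_\theta(s)=\frac1{4\pi^2}\int_{\mathbb R}|r|\,\hat f(r\cos\theta,r\sin\theta)\,e^{irs}\,dr.$$
The function $r|r|\hat f(r\cos\theta,r\sin\theta)$ and its derivative in $r$ are bounded in $L^2$, uniformly in $\theta$. By Plancherel's theorem so is $(1+|s|)h_\theta'(s)$. Hence $\int|h_\theta'|$ is uniformly bounded.

For $g=g_1\cos\theta+g_2\sin\theta\in\mathcal G$, integration by parts gives $|\int h_\theta(g)\,d(P-Q)|\le\|P-Q\|_{\mathcal B}\int|h_\theta'|$. Now integrate over $\theta$. ∎

For larger $V$ we use a different class. Let $\mathcal P_q$ consist of all intersections of $q$ sets of the form $\{x:|\langle x,z\rangle-\zeta|\le\rho\}$, with $z\in\mathbb C^n$, $\zeta\in\mathbb C$ and $\rho\ge0$. Each such set is described by one quadratic inequality in $2n+3$ real parameters. Standard bounds (Warren, 1968; Blumer et al., 1989) give $\mathrm{VC}(\mathcal P_q)\le C_0nq\ln(2q)$ for an absolute constant $C_0\ge1$.

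We need the complex plank theorem (Ball, 2001): *for any $s$ unit vectors $v_j\in\mathbb C^n$ there is a unit vector $z\in\mathbb C^n$ with $|\langle v_j,z\rangle|\ge1/\sqrt s$ for all $j$.*

**Lemma 7** *Let $P,P'$ be balanced mixtures of $k\ge2$ Gaussians, with $n\ge\ln(30k)$. Suppose a center $\mu$ of $P$ is at distance at least $D$ from every center of $P'$.*

*(a) If $D\ge C(n\ln k)^{1/4}$, then $\|P-P'\|_{\mathcal B}\ge\frac1{3k}$.*

*(b) If $1\le q\le k$ and $D\ge C\sqrt{(k/q)\ln k}$, then $\|P-P'\|_{\mathcal P_q}\ge\frac1{3k}$.*

*(c) If $D\ge C\sqrt{k\ln k}$, then $\|P-P'\|_{\mathcal B}\ge c/k$.*

*Proof.* (a) Use (1) with $L=\ln(30k)$, and note that $D^2>4\Lambda$. The ball $\|x-\mu\|^2\le n+\Lambda$ has mass at least $0.45/k$ under $P$ and at most $0.1/k$ under $P'$.

(b) Divide the centers of $P'$ into $q$ groups of size at most $s=\lceil k/q\rceil$, and put $\rho=D/(4\sqrt s)$. For the $j^{th}$ group, the plank theorem gives a unit vector $z_j$ with $|\langle\mu'-\mu,z_j\rangle|\ge4\rho$ for every $\mu'$ in the group. For $g\sim N(0,I_n)$,
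$$\mathbf P(|\langle g,z_j\rangle|>\rho)\le2e^{-\rho^2/4}\le0.1/k.$$
Let $A_\rho=\{x:|\langle x-\mu,z_j\rangle|\le\rho\text{ for all }j\}$. Then $P(A_\rho)\ge0.45/k$, while $P'(A_\rho)\le P'(A_{2\rho})\le0.1/k$.

(c) Take $q=1$ in (b). Fix a smooth $f$ on $\mathbb C=\mathbb R^2$ lying between the indicators of the discs of radius one and two. The integrals of $f(\langle x-\mu,z_1\rangle/\rho)$ under $P$ and $P'$ differ by at least $\frac1{3k}$. Apply Lemma 6. ∎

*Proof of the upper bounds in Theorem 1.* Two mixtures that explain the same data have discrepancy at most $2\epsilon$. So, when $\epsilon k$ is below a small enough constant, Lemma 7 gives part (a) and the bound $\Delta^*(\mathcal P_q)\le C\sqrt{(k/q)\ln k}$.

Part (a) implies the upper bound in (c) if $\Delta_0=n^{1/4}$ or $V\le C_0n$. Otherwise use $\mathcal P_q$ with $q=\max\{1,\lfloor V/(C_0n\ln2k)\rfloor\}$. This class has VC dimension at most $V$, and $k/q\le C(nk/V)\ln k$. ∎

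## 6 The update

We now assume the hypotheses of Theorem 2. The algorithm does not use $\sigma$, so we rescale to $\sigma=1$. With $L=\ln(3/\epsilon)$, the probability in (1) is at most $\epsilon$. The hypotheses let us assume
$$576L\le\Lambda\le n/300,\qquad\Delta^2\ge1000\Lambda.$$

The data carry no labels, so we must say what a cluster is. Define
$$S_i=\{x\in S:\big|\|x-\mu_i\|^2-n\big|\le\Lambda\},\qquad B_i=\{x:\|x-\mu_i\|^2\le n+200\Lambda\}.$$
The sets $S_i$ need not be disjoint.

Call a finite multiset $Y$ *$(\gamma,T)$-regular* if, for $X$ uniform on $Y$ and every unit vector $u$, the projection $U=\langle u,X\rangle$ satisfies
$$\mathbf P(|U|>T)\le\gamma,\qquad|\mathbf E\,U1_{|U|\le T}|\le\gamma T,\qquad|\mathbf E\,U^21_{|U|\le T}-1|\le\gamma T^2.$$

**Lemma 8** *For each $i$, we have $|P_S(S_i)-w_i|\le3\epsilon$ and $P_S(B_i\setminus S_i)\le5\epsilon$. Moreover $S_i-\mu_i$ is $(\gamma_i,T_i)$-regular, where $\gamma_i=C\epsilon/w_i$ and $T_i=3\sqrt{\ln(w_i/\epsilon)}\le3\sqrt L$.*

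*Proof.* By (1), the shell defining $S_i$ has $P$-mass at least $w_i-\epsilon$, and $P(B_i)\le w_i+\epsilon$. A shell is a difference of two balls, so $P_S(S_i)\ge w_i-3\epsilon$. Also $P_S(B_i)\le w_i+2\epsilon$. The first two claims follow.

Write $T=T_i$ and $\eta=\epsilon/w_i$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $j=0,1,2$, apply Lemma 6 to
$$\psi(g_1)\,\psi(g_2)\,g_2^j,\qquad g_1=\frac{\|x-\mu_i\|^2-n}{\Lambda},\quad g_2=\frac{\langle u,x-\mu_i\rangle}T.$$
Up to an error $O(\epsilon)$, the factor $\psi(g_1)$ selects the $i^{th}$ component under $P$, by (1). It selects $S_i$ under $P_S$, by the first two claims. Dividing by $w_i$, we obtain for standard normal $Z$
$$\mathbf E\,\psi(U/T)(U/T)^j=\mathbf E\,\psi(Z/T)(Z/T)^j+O(\eta)=T^{-j}\,\mathbf EZ^j+O(\eta).\tag{3}$$
Since $\mathbf P(|Z|>T/2)\le\eta$, the case $j=0$ also holds with $T/2$ in place of $T$. This gives $\mathbf P(|U|>T)=O(\eta)$. We may therefore replace $\psi(U/T)$ in (3) by $1_{|U|\le T}$ at a further cost of $O(\eta)$. ∎

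Regularity discards different points in each direction. The next lemma finds a single set to discard. Its minimax step follows Diakonikolas, Kane and Pensia (2020), and Gaussian rounding was used for a related purpose by Depersin and Lecué (2022). The overshoot estimate (4) lets us round with only a small additive loss in the second moment.

**Lemma 9** *Let $Y$ be $(\gamma,T)$-regular, with $\gamma\le\frac1{20}$ and $T\ge1$. There is $Y'\subseteq Y$ with $|Y'|\ge(1-6\gamma)|Y|$ and the following property. For every $\beta\in[\gamma,\frac14]$, every subset of at least $(1-\beta)|Y'|$ points of $Y'$ has mean of norm at most $C\beta T$, and second moment matrix within $C\beta T^2$ of $I_n$ in operator norm.*

*Proof.* Fix a positive semidefinite matrix $M$ of trace one. Let $Q(x)=x^{\top}Mx$, and let $g\sim N(0,M)$ be independent of $X$. Then $\mathbf E\|g\|^2=1$ and $\mathbf E\langle g,x\rangle^2=Q(x)$. Let $\mathcal E$ be the event $|\langle g,X\rangle|>T\|g\|$. By regularity, $\mathbf P(\mathcal E\mid g)\le\gamma$.

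If $Q(x)>16T^2$, then
$$\mathbf P(\mathcal E\mid X=x)\ge\mathbf P(|Z|\ge\tfrac12)-\mathbf P(\|g\|>2)\ge\tfrac13.$$
Hence $\mathbf P(Q(X)>16T^2)\le3\gamma$.

Now fix $x$ with $0<Q=Q(x)\le16T^2$. Write $g=Zv+g'$, where $Z=\langle g,x\rangle/\sqrt Q$ is standard normal, $v=Mx/\sqrt Q$ has norm at most one, and $g'$ is independent of $Z$. Given $g'$, the event $\mathcal E$ is $\{\varphi(Z)>0\}$, where
$$\varphi(z)=\sqrt Q\,|z|-T\|zv+g'\|.$$
On $z\ge0$ this function is concave and $5T$-Lipschitz, with $\varphi(0)\le0$. So the set where it is positive, if nonempty, is an interval $J$ with left endpoint $z_0\ge0$, and $\varphi(z)\le5T(z-z_0)$ on $J$.

Given $Z\in J$, the density of $Z-z_0$ is the density of $|Z|$ times a nonincreasing function. Its second moment is therefore at most one. The same argument applies on $z\le0$, and so
$$\mathbf E_g[\varphi(Z)^21_{\mathcal E}]\le25T^2\,\mathbf P_g(\mathcal E).\tag{4}$$

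We have $|\langle g,x\rangle|=\varphi(Z)+T\|g\|$. Using regularity outside $\mathcal E$ and (4) on $\mathcal E$,
$$\mathbf E\big[Q(X)1_{Q(X)\le16T^2}\big]\le(1+\gamma T^2)+\mathbf E\big[(50T^2+2T^2\|g\|^2)1_{\mathcal E}\big]\le1+53\gamma T^2.$$

Thus for every $M$ there is a weighting $\omega:Y\to[0,1]$ with $\mathbf E\omega\ge1-3\gamma$ and $\mathbf E[\omega X^\top MX]\le1+53\gamma T^2$. This expression is bilinear in $\omega$ and $M$, which range over compact convex sets. By the minimax theorem, one $\omega$ works for all $M$. In particular $\mathbf E[\omega U^2]\le1+53\gamma T^2$ in every direction.

Regularity also gives $\mathbf E[\omega U^21_{|U|\le T}]\ge1-4\gamma T^2$. Let $Y'=\{\omega\ge\frac12\}$, which omits at most a $6\gamma$ fraction of $Y$. Subtracting the last two bounds shows that
$$\mathbf E[1_{Y'}U^21_{|U|>T}]\le114\gamma T^2,\qquad\text{and hence}\qquad\mathbf E[1_{Y'}|U|1_{|U|>T}]\le114\gamma T.$$

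A subset $Y''$ as in the statement omits at most a $7\beta$ fraction of $Y$. Splitting at $|U|=T$ gives $|\mathbf E[1_{Y''}U]|\le C\beta T$ and $|\mathbf E[1_{Y''}U^2]-1|\le C\beta T^2$. Finally divide by $|Y''|/|Y|\ge\max\{\frac12,1-7\beta\}$. ∎

A finite set is *$(\beta,\tau)$-stable* with respect to $\mu$ and $\sigma^2$, where $\beta<\frac12$ and $\tau\ge\beta$, if every subset retaining at least a $1-\beta$ fraction of it has mean within $\sigma\tau$ of $\mu$, and second moment matrix about $\mu$ within $\sigma^2\tau^2/\beta$ of $\sigma^2I_n$. We use the following result (Diakonikolas, Kane and Pensia, 2020, Theorem 1.3).

*There are a constant $C_1$ and a polynomial-time algorithm $\mathrm{RobustMean}(W,\beta)$ such that, if $W$ has a $(C_1\beta,\tau)$-stable subset of size at least $(1-\beta)|W|$, the output is within $O(\sigma\tau)$ of $\mu$. The algorithm is not told $\sigma$.*

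On other inputs we stop the subroutine at its time bound and accept any output.

Call a score $d$ *sharp for $i$* if there is $v\in\{n,2n\}$ such that all but $C_3\epsilon m$ points $x\in S$ satisfy
$$|d(x)-v|\le20\Lambda\ \text{ if }x\in S_i,\qquad d(x)>v+150\Lambda\ \text{ if }x\notin S_i.$$
The constant $C_3$ is chosen large enough for Lemmas 11 and 13. We then choose $C_2$, and last the constant $c$ of Theorem 2.

**Lemma 10** *An update whose score is sharp for $i$ returns a weight and a center that satisfy the bounds of Theorem 2.*

*Proof.* Fewer than $wm/2$ points have score below $v-20\Lambda$. By Lemma 8, at least $wm/2$ have score at most $v+20\Lambda$. So $|r(d)-v|\le20\Lambda$. Since $\Lambda\le n/300$, the cutoff in the E step lies between $v+20\Lambda$ and $v+130\Lambda$. Therefore $|W\triangle S_i|\le C_3\epsilon m$, which gives the bound on the weight. It also shows that $\beta$ is within a factor two of $C_2\epsilon/w_i$.

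Let $S_i'\subseteq S_i$ be the subset obtained by applying Lemma 9 to $S_i-\mu_i$. For large $C_2$ we have $\beta\ge\gamma_i$, and $W\cap S_i'$ contains a $1-\beta$ fraction of both $W$ and $S_i'$. A subset retaining a $1-C_1\beta$ fraction of $W\cap S_i'$ then retains a $1-(C_1+1)\beta$ fraction of $S_i'$. Since $\epsilon\le cw$, we have $(C_1+1)\beta\le\frac14$.

By Lemma 9, $W\cap S_i'$ is $(C_1\beta,C\beta T_i)$-stable with respect to $\mu_i$ and unit variance. The center returned therefore has error $O(\beta T_i)$. ∎

## 7 The first round

**Lemma 11** *With probability at least $1-p$, for every $i$ some committee has a score that is sharp for $i$.*

*Proof.* Fix $i$ and translate so that $\mu_i=0$. Fix $x\in S$ and draw $y$ uniformly from $S_i$. By Lemma 8, with probability at least $1-\gamma_i$ we have $2|\langle x,y\rangle|\le6\sqrt L\,\|x\|$. Suppose this holds.

If $\|x\|^2\le n+200\Lambda$, then $\|x\|\le\frac43\sqrt n$, so $6\sqrt L\,\|x\|\le\Lambda$. Also $s^2-6\sqrt L\,s$ is increasing for $s\ge\sqrt n$. Consequently
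$$\big|\|x-y\|^2-2n\big|\le3\Lambda\ \text{ if }x\in S_i,\qquad\|x-y\|^2\ge2n+198\Lambda\ \text{ if }x\notin B_i.\tag{5}$$

Condition on a committee lying inside $S_i$. Its median violates (5) at $x$ only if more than half of its members do. Since $4\gamma_i\le\sqrt{\epsilon/w}$, this has probability at most
$$2^t\gamma_i^{t/2}\le(\epsilon/w)^{t/4}\le\epsilon/2.$$
By Markov's inequality, with probability at least $1/2$ there are at most $\epsilon m$ violations. At most $5\epsilon m$ points lie in $B_i\setminus S_i$, so the score is then sharp with $v=2n$.

Each committee is thus sharp for $i$ with probability at least $\frac12(w/2)^t$. The choice of $l$ and a union bound over $i$ finish the proof. ∎

By Lemma 10 and $\epsilon\le cw$, on this event every true center has a first-round estimate within distance one.

## 8 Pruning and the second round

Other committees may return arbitrary estimates. Pruning removes those that are far from all true centers.

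**Lemma 12** *On the event of Lemma 11, pruning selects exactly one estimate within distance $4\sqrt\Lambda$ of each $\mu_i$.*

*Proof.* Let $D$ be the distance from an estimate $y$ to the nearest true center. By (1), $P$ puts mass at most $\epsilon$ at squared distance less than $n+\frac12D^2-\Lambda$ from $y$. It puts mass at least $w-\epsilon$ within squared distance $n+\frac32D^2+\Lambda$. The weak assumption then gives
$$n+\tfrac12D^2-\Lambda\le r_y\le n+\tfrac32D^2+\Lambda.$$
Estimates with $D\le1$ have $r_y\le n+2\Lambda$. So $\min_y r_y$ lies in $[n-\Lambda,n+2\Lambda]$, and the pruning cutoff lies in $[n+2\Lambda,n+7\Lambda]$. All estimates with $D\le1$ survive, and all survivors have $D^2\le16\Lambda$.

Survivors near the same center are at most $8\sqrt\Lambda$ apart. Those near different centers are at least $\Delta-8\sqrt\Lambda>8\sqrt\Lambda$ apart. Farthest-first traversal therefore visits every cluster before it repeats one. ∎

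**Lemma 13** *If $\|y-\mu_i\|\le4\sqrt\Lambda$, then the score $d(x)=\|x-y\|^2$ is sharp for $i$.*

*Proof.* Again let $\mu_i=0$. By Lemma 8, all but $O(\epsilon m)$ points of $S_i$ satisfy $2|\langle x,y\rangle|\le24\sqrt{L\Lambda}\le\Lambda$. For these points, $n-2\Lambda\le d(x)\le n+18\Lambda$.

Every other true center is at distance at least $27\sqrt\Lambda$ from $y$. By (1), the ball $\{d\le n+150\Lambda\}$ has $P$-mass at most $w_i+\epsilon$, and hence $P_S$-mass at most $w_i+2\epsilon$. Points of $S_i$ already account for $w_i-O(\epsilon)$ of this mass. So the ball contains only $O(\epsilon m)$ other data points, and $d$ is sharp with $v=n$. ∎

Lemmas 10 to 13 together prove Theorem 2.

## 9 Concluding remarks

Closeness on a simple class of sets is a much weaker hypothesis for mixtures than closeness in total variation. At tolerance $c/k$, total variation determines the clusters at separation $O(\sqrt{\log k})$, by Lemma 7(b) with $q=k$. A class of VC dimension $O(n)$ needs separation of order $\min\{n^{1/4},\sqrt k\}$, so even the spectral bound $\min(n,k)^{1/4}$ is lost. Any guarantee below our threshold must use more about the data than their agreement with the mixture on such a class at this tolerance.

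Three questions are left unsettled here. The first is the logarithmic gap in Theorem 1(c). The second is whether Theorem 2 can be achieved in polynomial time when $\epsilon/w$ is constant. The third is the full dependence of the threshold on $\epsilon$. For balls, and $k\ge n^{0.51}$, we have determined it down to $\epsilon=n^{1/4}k^{-3/2+\delta}$. Proposition 5 continues to give weaker lower bounds until $\epsilon$ is about $k^{-3/2}$, and we make no claim that a large separation is needed at finer tolerances.
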